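\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A short disproof of the Gerards--Schrijver conjecture\\ on the Edmonds--Johnson property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Del Pia recently refuted a conjecture of Gerards and Schrijver with a totally half-modular $5\times6$ matrix that lacks
the Edmonds--Johnson property and contains neither of the two conjectured excluded minors. We give a short proof of his
theorem that assumes nothing beyond linear programming duality. Instead of following the minor operations on a graph,
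we observe that the circuits of a minor embed linearly among the circuits of the matrix. Two linear relations then rule
out one minor, and the parallelogram law rules out the other. Separately, we shorten the proof that the matrix is a
minimal obstruction.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P\subseteq\R^n$ be a rational polytope, and let $P_I$ be the convex hull of its integral points. Whenever $w$ is
an integral row vector and $wx\le\tau$ holds on $P$, the \emph{cut} $wx\le\lfloor\tau\rfloor$ holds on $P_I$. Imposing
all cuts on $P$ gives its \emph{Chv\'atal closure} $P'$. For an integral matrix $A$ with $n$ columns, put
$\bar A:=\binom AI$, and call the rows of $\bar A$ the \emph{normals} of $A$. We say that $A$ has the
\emph{Edmonds--Johnson (EJ) property} if $P'=P_I$ for all polytopes
\begin{equation}\label{eq:system}
P=\{x\in\R^n:\ l\le\bar Ax\le u\},\qquad l,u\text{ integral}.
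\end{equation}

The name comes from the theorem of Edmonds and Johnson~\cite{EJ} that columns of $\ell_1$-norm at most $2$ guarantee
this property. Further classes were found by Gerards and Schrijver~\cite{GS}, by Del Pia and Zambelli~\cite{DZ}, and by
Del Pia, Musitelli and Zambelli~\cite{DMZ}. Their members are \emph{totally half-modular} (\emph{THM}): they are
integral, and their nonsingular square submatrices have half-integral inverses.

The \emph{minors} of a matrix are the matrices that can be reached from it by repeating the following steps:
\begin{enumerate}[label=(\roman*)]
\item delete, permute or negate rows or columns;
\item halve a row that has only even entries;
\item \emph{pivot}, passing from $\begin{pmatrix}1&\beta\\ \alpha&D\end{pmatrix}$ to
$\begin{pmatrix}-1&\beta\\ \alpha&D-\alpha\beta\end{pmatrix}$.
\end{enumerate}
Minors inherit the EJ property, and the THM matrices
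\[
A_3:=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix},\qquad
A_4:=\begin{pmatrix}2&1&1&0\\2&1&0&1\\2&0&1&1\end{pmatrix}
\]
lack it~\cite{thesis}. The following converse is recorded in~\cite{thesis,DMZ}.

\begin{conjecture}[Gerards--Schrijver]\label{conj:GS}
Every THM matrix without the EJ property has $A_3$ or $A_4$ as a minor.
\end{conjecture}

\subsection*{The counterexample}

Del Pia~\cite{DP} disproved Conjecture~\ref{conj:GS} with the matrix
\[
A_6:=\begin{pmatrix}
0&0&1&-1&0&0\\
0&1&1&0&2&0\\
0&1&0&1&0&2\\
1&0&1&0&2&0\\
1&0&0&1&0&2
\end{pmatrix}.
\]
Our purpose is to give a simpler proof of his main theorem.

\begin{theorem}[{Del Pia~\cite[Theorem~1.2]{DP}}]\label{thm:main}
The matrix $A_6$ is THM and lacks the EJ property, and neither $A_3$ nor $A_4$ is a minor of it. Hence
Conjecture~\ref{conj:GS} fails.
\end{theorem}

The proof occupies Sections~\ref{sec:THM}--\ref{sec:nominor}, and the only result it quotes is linear programming
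duality. Afterwards we also reprove the following companion result. A minor is \emph{proper} if at least one row or
column has been deleted.

\begin{theorem}[{Del Pia~\cite[Theorem~1.4]{DP}}]\label{thm:minimal}
All proper minors of $A_6$ have the EJ property.
\end{theorem}

\subsection*{Proof ideas}

The proof in~\cite{DP} is the only earlier one that we know of. We indicate what we take from it and what we replace.

\paragraph{Total half-modularity (Section~\ref{sec:THM}).} One lemma describes the circuits of $A_6$, that is, the
primitive integral vectors on the lines cut out by its normals. They come in two sizes, and a quadratic form tells the
sizes apart. Half-modularity follows at once. The lemma uses the graph $G_6$ of~\cite{DP}, together with the
observation made there that the vertices $c$ and $d$ compete for their common neighbor $o$. Circuits, also called
elementary vectors, are classical, as are their relation to inverses of submatrices and their behavior under
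deletions; see~\cite[Section~3]{ENV}.

\paragraph{Failure of the EJ property (Section~\ref{sec:notEJ}).} The point $z$ and the parity argument for
$z\notin P_I$ are those of~\cite{DP}. There, $z\in P'$ is deduced from the description of $P'$ by
$\{0,\frac12\}$-cuts~\cite{AK} and a comparison of nine normals modulo $2$. We use only the half-integrality of dual
solutions, which underlies that description, and the fact that $3z$ is integral.

\paragraph{Minors (Section~\ref{sec:nominor}).} This is the main simplification. In~\cite{DP}, a weighted graph is
followed through an arbitrary sequence of operations, a binary matroid and parity arguments control which edges can be
deleted or halved, and the possible graphs of $A_3$ and $A_4$ are analyzed. None of this is needed for circuits,
because halving a row does not change them and deleting a row creates no new ones. It suffices to exhibit four circuits
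of $A_4$, and six of $A_3$, whose linear relations cannot hold among circuits of $A_6$.

\paragraph{Minimality (Section~\ref{sec:minimal}).} As in~\cite{DP}, we reduce to the theorems of~\cite{EJ}
and~\cite{DZ}, and we treat five of the nine cases in the same way. The other four are handled in~\cite{DP} with
auxiliary graphs and specially chosen spanning trees. We settle them together by one planar drawing.

\section{Total half-modularity}\label{sec:THM}

An integral vector is \emph{primitive} if the greatest common divisor of its entries is $1$. A \emph{circuit} of an
integral matrix $A$ with $n$ columns is a primitive vector of $\Z^n$ that is orthogonal to $n-1$ linearly independent
normals of $A$. For example, the unit vectors $e_1,\dots,e_n$ are always circuits, and the negative of a circuit is a
circuit.

Let $B$ be the $11\times6$ matrix obtained from $\bar A_6$ by doubling its last two rows, $e_5^\top$ and $e_6^\top$.
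For $x\in\R^6$, put
\[
q(x):=x_5^2-x_5x_6+x_6^2,\qquad m(x):=1+q(x).
\]

\begin{lemma}\label{lem:circuits}
If $x$ is a circuit of $A_6$, then $q(x)\in\{0,1\}$ and every nonzero entry of $Bx$ is $\pm m(x)$.
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9,v/.style={circle,draw,inner sep=1pt,minimum size=15pt,font=\small}]
\node[v] (o) at (0,0) {$o$};
\node[v] (g) at (-2.6,0) {$\gamma$};
\node[v] (h) at (2.6,0) {$\delta$};
\node[v] (a) at (-1.3,1.5) {$a$};
\node[v] (b) at (1.3,1.5) {$b$};
\node[v] (c) at (-1.3,-1.1) {$c$};
\node[v] (d) at (1.3,-1.1) {$d$};
\draw (a)--(g) (a)--(o) (a)--(h) (b)--(g) (b)--(o) (b)--(h) (o)--(c) (o)--(d) (c)--(d);
\draw[dashed,thick] (c)--(g) (d)--(h);
\end{tikzpicture}
\caption{Del Pia's graph $G_6$. The differences along the dashed edges are $2x_5$ and $2x_6$.}
\label{fig:G}
\end{figure}

\begin{proof}
Give the seven vertices of the graph $G_6$ in Figure~\ref{fig:G} the values
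\[
p_o=0,\quad p_a=-x_1,\quad p_b=-x_2,\quad p_c=x_3,\quad p_d=x_4,\quad p_\gamma=x_3+2x_5,\quad p_\delta=x_4+2x_6.
\]
The entries of $Bx$ are, in order, the differences $p_v-p_w$ along the eleven edges
\[
vw=cd,\ \gamma b,\ \delta b,\ \gamma a,\ \delta a,\ oa,\ ob,\ co,\ do,\ \gamma c,\ \delta d.
\]
The rows of $B$ around a cycle are linearly dependent. So five independent normals orthogonal to $x$ give a spanning
forest with exactly two trees, and $p$ is constant on each tree. Hence all nonzero entries of $Bx$ have the same
absolute value $k$. In particular, $x_1,\dots,x_4\in\{0,\pm k\}$ and $x_5,x_6\in\{0,\pm k/2\}$.

If $x_5=x_6=0$, then $q(x)=0$, and $k=1$ because $x$ is primitive. Otherwise primitivity gives $k=2$, and then $q(x)=1$
unless $x_5x_6=-1$. In that last case $p_\gamma-p_c=p_d-p_\delta\ne0$, so one tree contains $c,\delta$ and the other
contains $d,\gamma$. The neighbors of $c$ are $o,d,\gamma$, so the first tree must contain $o$. The neighbors of $d$
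are $o,c,\delta$, so the second must contain $o$ as well, which is impossible.
\end{proof}

\begin{proposition}\label{prop:THM}
Every nonsingular $6\times6$ submatrix $S$ of $\bar A_6$ has a half-integral inverse, and $A_6$ is THM.
\end{proposition}

\begin{proof}
A column of $S^{-1}$ is orthogonal to all rows of $S$ except one, say $s$, so it equals $x/(sx)$ for a circuit $x$. By
Lemma~\ref{lem:circuits}, the nonzero integer $sx$ is $\pm1$ or $\pm2$. Thus $S^{-1}$ is half-integral. Up to the order
of the columns, any nonsingular square submatrix $R$ of $A_6$ extends to such a matrix
$S=\left(\begin{smallmatrix}R&*\\0&I\end{smallmatrix}\right)$, and $R^{-1}$ is a block of $S^{-1}$.
\end{proof}

\section{Failure of the EJ property}\label{sec:notEJ}

Let $z:=\frac13(2,1,2,1,2,1)^\top$, so that $A_6z=\frac13(1,7,4,8,5)^\top$. Rounding these entries down and up defines
the polytope
\[
P:=\{x\in[0,1]^6:\ (0,2,1,2,1)^\top\le A_6x\le(1,3,2,3,2)^\top\}.
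\]
Each of its defining inequalities has slack at least $\frac13$ at $z$.

\begin{proposition}\label{prop:notEJ}
We have $z\in P'\setminus P_I$, so $A_6$ lacks the EJ property.
\end{proposition}

\begin{proof}
Let $w\ne0$ be integral, and let $\tau:=\max\{wx:x\in P\}$. Linear programming duality gives six defining inequalities
$s_ix\le r_i$ of $P$, with the $s_i$ linearly independent, and numbers $\lambda_i\ge0$ such that $w=\sum\lambda_is_i$
and $\tau=\sum\lambda_ir_i$. By Proposition~\ref{prop:THM}, the $\lambda_i$ are half-integral, and hence so is $\tau$.
Every $s_i$ has an odd entry, so $w\ne\frac12s_i$, and therefore $\sum\lambda_i\ge1$. It follows that
\[
wz\le\tau-\tfrac13\le\lfloor\tau\rfloor+\tfrac16 .
\]
As $3wz$ is an integer, $wz\le\lfloor\tau\rfloor$. This proves $z\in P'$.

Suppose that $z\in P_I$. Since $z_1>z_2$, some integral $x\in P$ has $x_1=1$ and $x_2=0$. Rows $2$ and $4$ of the
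system then force $x_3+2x_5=2$, and rows $3$ and $5$ force $x_4+2x_6=1$. By parity, $x_3=0$ and $x_4=1$. But row $1$
requires $x_3\ge x_4$.
\end{proof}

\section{No minor equal to \texorpdfstring{$A_3$}{A3} or \texorpdfstring{$A_4$}{A4}}\label{sec:nominor}

\begin{lemma}\label{lem:lift}
If $Y$ is a minor of an integral matrix $X$, then some injective linear map sends every circuit of $Y$ to a circuit of
$X$.
\end{lemma}

\begin{proof}
We may assume that $Y$ arises from $X$ in one step. If rows are deleted, permuted, negated or halved, then every normal
of $Y$ is a nonzero multiple of a normal of $X$, and we take the identity map. If column $j$ is deleted, we insert a
zero in position $j$; the one further normal that is needed is $e_j^\top$. In the remaining cases there is a unimodular
matrix $U$ such that $\bar Y=\bar XU$, up to the order and signs of the rows, and we take $x\mapsto Ux$. Indeed, $U$ is
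a signed permutation matrix if columns are permuted or negated, and
$U=\left(\begin{smallmatrix}1&-\beta\\0&I\end{smallmatrix}\right)$ for the pivot~(iii).
\end{proof}

\begin{lemma}\label{lem:sum}
Let $g,h,k$ be circuits of $A_6$, with $g,h$ linearly independent. If $g+h=tk$ for some $t>0$, then
$m(g)=m(h)=t\,m(k)$.
\end{lemma}

\begin{proof}
The rows of $B$ orthogonal to $h$ cut out the line $\R h$, so one of them, say $s$, is not orthogonal to $g$. Then
$sg=t\,sk\ne0$, and Lemma~\ref{lem:circuits} gives $m(g)=t\,m(k)$. The same argument applies to $h$.
\end{proof}

\begin{proposition}\label{prop:nominor}
Neither $A_3$ nor $A_4$ is a minor of $A_6$.
\end{proposition}

\begin{proof}
Suppose that $A_4$ is a minor. Its first row and $e_1^\top$ cut out the plane spanned by $g:=e_2-e_3$ and $h:=e_4$.
Within this plane, the normals $e_4^\top$, $e_2^\top$, $(2,0,1,1)$ and $(2,1,0,1)$ cut out the lines spanned by
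\[
g,\qquad h,\qquad g+h,\qquad g-h,
\]
respectively. So these four vectors are circuits of $A_4$. Identify them with their images under the map of
Lemma~\ref{lem:lift}. Lemma~\ref{lem:sum}, applied to the sum of $g$ and $h$, gives $m(g+h)=m(g)$. Applied to
$(g+h)+(g-h)=2g$, it gives $m(g+h)=2m(g)$, a contradiction.

Now suppose that $A_3$ is a minor. Let $\rho_1,\rho_2,\rho_3$ be its rows. Its circuits include $f:=e_1$, $g:=e_2$,
$h:=e_3$ and
\[
2f-g\ \ (\perp\rho_1,e_3^\top),\qquad g-h\ \ (\perp\rho_2,e_1^\top),\qquad 2f-g-h\ \ (\perp\rho_1,\rho_3).
\]
Again identify these with their images, which are circuits of $A_6$. Lemma~\ref{lem:sum}, applied to $g+(2f-g)=2f$ and
to the sum of $g$ and $-h$, gives $2m(f)=m(g)=m(h)$. By Lemma~\ref{lem:circuits}, this means that $q(f)=0$ and
$q(g)=q(h)=1$. From $q(f)=0$ we get $f_5=f_6=0$, and so $q(g+h)=q(2f-g-h)\le1$. The parallelogram law for the quadratic
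form $q$ now yields the contradiction
\[
4=2q(g)+2q(h)=q(g+h)+q(g-h)\le2.\qedhere
\]
\end{proof}

Propositions~\ref{prop:THM}, \ref{prop:notEJ} and~\ref{prop:nominor} together prove Theorem~\ref{thm:main}.

\section{Minimality}\label{sec:minimal}

This section is not needed for Theorem~\ref{thm:main}. Like the proof of Theorem~\ref{thm:minimal} in~\cite{DP}, it
relies on three known results.
\begin{enumerate}[label=(R\arabic*)]
\item An integral matrix has the EJ property if each of its columns has $\ell_1$-norm at most $2$~\cite{EJ}.
\item Doubling some columns of a totally unimodular matrix with two nonzero entries in each row gives a matrix with the
EJ property~\cite{DZ}.
\item Every minor of a matrix with the EJ property has the EJ property~\cite[Theorem~2.1]{thesis}.
\end{enumerate}

\subsection{Subspaces and graphs}

Call a rational subspace $L$ \emph{good} if $Q'=Q_I$ for every polytope $Q=\{t\in L:l\le t\le u\}$ with $l,u$ integral.
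We identify subspaces that differ only by the order and signs of the coordinates.

Let $N$ be an integral matrix with an integral left inverse. Then $Nx$ is integral exactly when $x$ is, and $wN$ runs
through all integral row vectors as $w$ does. So the map $x\mapsto Nx$ commutes with taking integer hulls and Chv\'atal
closures. In particular, a matrix $X$ has the EJ property if and only if the column space $L(X)$ of $\bar X$ is good.
Also, duplicating a coordinate keeps a subspace good.

Let $H$ be a graph in which some edges are called \emph{light}, and orient its edges arbitrarily. Let $L(H)$ consist of
the vectors $t$, indexed by the edges, for which there are vertex values $p$ with $p_v-p_w=2t_{vw}$ on the light edges
and $p_v-p_w=t_{vw}$ on the others. In $G_6$ we declare $c\gamma$ and $d\delta$ light, so that $L(G_6)=L(A_6)$.

\begin{lemma}\label{lem:good}
Let $H$ be connected and loopless. Then $L(H)$ is good in each of the following cases:
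\begin{enumerate}[label=(\alph*)]
\item the light edges form a star;
\item $H$ is a $2$-connected plane graph, and all light edges lie on one face.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r$ be the center of the star, and normalize $p_r=0$. For $v\ne r$, put $x_v:=p_v/2$ if a light edge joins $v$
to $r$, and $x_v:=p_v$ otherwise. Then $t=Nx$ for an integral matrix $N$. This matrix has an integral left inverse,
since $x_v$ is either $\pm t_{rv}$ or a sum of differences of $p$ along a path. The rows of $N$ for the light edges are
unit vectors up to sign. The other rows form a matrix $M$ that arises from the edge--vertex incidence matrix of a
directed graph by doubling some columns and deleting column $r$. By (R2) and (R3), $M$ has the EJ property. Each set
$\{x:l\le Nx\le u\}$ is bounded, so after adding redundant bounds it has the form~\eqref{eq:system} for $M$. Hence
$L(H)$ is good.

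(b) A vector $t$ lies in $L(H)$ if and only if its signed sum around each face vanishes, where light edges count twice.
The equation of any one face follows from the others, and we omit that of the face containing all light edges. Every
edge lies on two faces, so $L(H)$ is the kernel of an integral matrix whose columns have $\ell_1$-norm at most $2$. Now
apply (R1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimal}}

\begin{proposition}\label{prop:minimal}
Let $e$ be an edge of $G_6$. Then $L(G_6/e)$ is good, and so is $L(G_6-e)$ if $e$ is not light.
\end{proposition}

\begin{proof}
By the symmetries $a\leftrightarrow b$ and $(c,\gamma)\leftrightarrow(d,\delta)$, we may assume that $e$ is incident
with $a$ or is one of $c\gamma$, $cd$, $oc$.

Let $e$ be incident with $a$. The graph $G_6-a$ is $2$-connected and has a plane drawing with faces $ocd$,
$oc\gamma b$, $od\delta b$ and $c\gamma b\delta d$. The last three faces contain the pairs $\{o,\gamma\}$,
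$\{o,\delta\}$ and $\{\gamma,\delta\}$, respectively. We obtain $G_6-e$ by joining one of these pairs by a path, and
$G_6/e$ by joining two of them by edges. Draw these additions in the corresponding faces. The path $\gamma cd\delta$
still lies on one face, so Lemma~\ref{lem:good}(b) applies.

In the other cases we use Lemma~\ref{lem:good}(a), which applies directly to $G_6/c\gamma$ and $G_6/cd$. If a vertex
$v$ has degree two and neighbors $w,w'$, then the substitution $p_v\mapsto p_w+p_{w'}-p_v$ shows that its two edges can
be swapped without changing the subspace. In $G_6-cd$, swapping at $c$ and at $d$ makes the light edges a star at $o$.
In $G_6-oc$, swapping at $c$ makes them a star at $d$. In $G_6/oc$, the coordinate of $cd$ duplicates that of $od$;
removing $cd$ and swapping at $d$ gives a star at $o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
In a sequence of steps leading from $A_6$ to a proper minor, let $X$ and $Y$ be the matrices just before and just after
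the first deletion of a row or column. By (R3), it is enough to show that $L(Y)$ is good. The normals of $A_6$ are
primitive and stay so under unimodular maps, so no row is halved before $X$ is reached. As in the proof of
Lemma~\ref{lem:lift}, we therefore have $\bar X=\bar A_6U$ with $U$ unimodular, up to the order and signs of the rows.
Thus $L(X)=L(G_6)$.

Deleting a column sets some coordinate $t_e$ to zero and drops it, so $L(Y)=L(G_6/e)$. Deleting a row only drops some
$t_e$, so $L(Y)=L(G_6-e)$. In the latter case the remaining normals of $X$ generate $\Z^6$, and hence so do the
corresponding normals of $A_6$. These must include $e_5^\top$ and $e_6^\top$, because the last two columns of $A_6$ are
even. So $e$ is not light. In both cases Proposition~\ref{prop:minimal} applies.
\end{proof}

\section{Remarks and open questions}

The two cases of Lemma~\ref{lem:good} recall Seymour's study~\cite{Sey} of pairs of elements of a binary matroid that
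are not opposite edges of any $K_4$ minor. Two edges with a common end and two edges on a common face are the basic
examples of such pairs. For the light edges of $G_6$, the sign condition $x_5x_6\ge0$ in the proof of
Lemma~\ref{lem:circuits} takes the place of that condition on minors.

Del Pia~\cite[Section~6]{DP} announces two more counterexamples and asks whether the THM matrices with the EJ property
have only finitely many excluded minors. We do not address these here.

\end{document}
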